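# The Exact Risk of the Flattest Minima in Linear Diagonal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

At its largest stable step size, gradient descent has only the flattest interpolators as stable solutions. For two-layer diagonal linear networks in $k$-sparse regression, Nacson et al. (2022) bounded the relative risk of these interpolators by $\zeta^2k\,\mathrm{polylog}/N$, where $\zeta=1+\sigma^2/\mu^2$ is determined by the mean and variance of the features. We compute the worst-case risk exactly for Gaussian data in dimension $d\gg N$, with matching upper and lower bounds for every sparsity, feature mean and noise level. Without noise and with $n=N/(2\log(d/N))>k$, it is asymptotically $z^2/(n+2z\sqrt{n-k}+z^2)$, where $z=(\zeta-(n-k)^{1/4})_+$. With noise, the formula yields a sharp threshold for benign overfitting. Our upper bounds extend to smaller step sizes.

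## 1. Introduction

An underdetermined model has many global minima, and the step size of gradient descent (GD) decides which of them are stable. As the step size grows, the stable set shrinks toward the minima whose Hessian has the smallest top eigenvalue. To learn whether this mechanism explains generalization, we need to know how good these flattest minima are.

Nacson et al. (2022) studied this question for diagonal linear networks. They showed that when the features have nonzero mean $\mu$ and variance $\sigma^2$, the flattest interpolator minimizes the $\ell_1$ norm up to a factor of about $\zeta=1+\sigma^2/\mu^2$. They deduced that roughly $\zeta^2k$ noiseless samples suffice to learn a $k$-sparse predictor. Their argument gives no lower bound, does not cover label noise, and cannot show that the error ever vanishes.

Later work moved in other directions. Wu & Su (2023) obtained $\ell_1$-based bounds from the stability of stochastic GD, and Ding et al. (2024) proved exact recovery when flatness is measured by the trace of the Hessian. Even et al. (2023) and Sanyal et al. (2026) described the limit of GD through quantities accumulated along its trajectory. Matveev et al. (2025) showed that sharpness and norm minimization can conflict, and related sharpness for centered data to an $\ell_\infty$ norm. To our knowledge, the bound of Nacson et al. has remained the best one for the minimizer of the top eigenvalue.

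What is the true risk of this minimizer? We answer with a formula. After the setup and background (Sections 2 and 3), we write sharpness as a norm of the predictor (Section 4). We then determine the worst-case risk, including its constant (Section 5). Sparsity and centering have additive costs: up to a logarithm, learning takes $k+\zeta^2$ samples and exact recovery takes $k+\zeta^4$. Between these scales the error does not depend on $k$ to leading order. Section 6 identifies when the flattest minimum fits label noise harmlessly. Section 7 outlines the proof, which is given in full in the appendix.

## 2. Preliminaries: Setup and Flattest Solutions

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $x_+=\max\{x,0\}$ for a scalar $x$. Powers of vectors act entrywise.

The model is $f_\theta(x)=\langle\beta,x\rangle$, where $\theta=(u_+,u_-)\in\mathbb R^{2d}$ and $\beta=u_+^2-u_-^2$. It is trained on the loss
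$$\mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N\big(y_i-f_\theta(x_i)\big)^2 .$$
A *solution* is a point with $\mathcal L(\theta)=0$. Its sharpness $\lambda_{\max}(\theta)$ is the top eigenvalue of $\nabla^2\mathcal L(\theta)$. Let $\lambda^\star$ be the least sharpness of a solution, and put
$$\Delta(\theta)=\lambda_{\max}(\theta)/\lambda^\star-1,\qquad \eta_{\max}=2/\lambda^\star .$$
A solution is *flattest* if $\Delta(\theta)=0$.

**Lemma 2.1** (standard; Lemma 2.3 of Nacson et al., 2022). *A solution that is Lyapunov stable for GD with step size $\eta$ has $\lambda_{\max}(\theta)\le2/\eta$, and hence $\Delta(\theta)\le\eta_{\max}/\eta-1$.*

Unless stated otherwise, the entries of the $x_i$ are i.i.d. $\mathcal N(\mu,\sigma^2)$, and $y_i$ is $\langle\beta^\star,x_i\rangle$ plus independent $\mathcal N(0,\varsigma^2)$ noise. We set $\zeta=1+\sigma^2/\mu^2$, with $\zeta=\infty$ if $\mu=0$. For $k\ge1$ and $\nu\in[0,1)$, a *$(k,\nu)$-instance* is a fixed pair $(\beta^\star,\varsigma)$ with $1\le\|\beta^\star\|_0\le k$ and $\varsigma^2\le\nu\,\mathbb Ey^2$. The relative risk is
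$$R(\beta)=\frac{\mathbb E(y-\langle\beta,x\rangle)^2}{\mathbb Ey^2},$$
so the zero predictor has $R=1$.

## 3. Background: Guarantees Based on the $\ell_1$ Norm

**Approximate $\ell_1$ minimization.** For $\nu=0$, $\mu=O(\sigma)$ and sufficiently large $N$, Theorem 5.2 of Nacson et al. (2022) states that with probability $1-\delta$ the flattest predictor satisfies
$$R(\beta)\le O\!\left(\zeta^2k\,\mathrm{polylog}(dN/\delta)/N\right).\tag{1}$$

**Exact $\ell_1$ minimization.** For centered Gaussian data with $d\gg N$, the relevant scale is the *effective sample size*
$$n=\frac{N}{2\log(d/N)} .$$
The minimum $\ell_1$ norm interpolator recovers noiseless signals up to sparsity $k\sim n$ (Donoho & Tanner, 2009), and Kur et al. (2026) proved zero–one laws for the risk at this scale. For sufficiently sparse signals, this interpolator also overfits noise benignly (Wang et al., 2022). These results do not transfer to a predictor that is only known to be $\ell_1$-optimal up to a factor $\zeta$.

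## 4. Flattest Minima Minimize an Operator Norm

Let $a_j=N^{-1/2}(x_{1,j},\dots,x_{N,j})^\top$, and define
$$M(\beta)=\sum_{j=1}^d|\beta_j|\,a_ja_j^\top,\qquad\Omega(\beta)=\|M(\beta)\| .$$

**Lemma 4.1.** *Let $\Omega^\star$ be the minimum of $\Omega$ over interpolating predictors. Then $\lambda^\star=4\Omega^\star$, and every solution satisfies $\Omega(\beta)\le(1+\Delta(\theta))\,\Omega^\star$.*

This follows from the Hessian computation of Nacson et al. They bound $\Omega$ from below by testing $M(\beta)$ against the constant vector, following Mulayoff et al. (2021), and from above by the trace. The gap between these bounds is the factor $\zeta$. We avoid it by adapting the test to the signal.

## 5. How Well Do the Flattest Minima Generalize?

Set $F(n,k,\zeta)=1$ if $k\ge n$ or $\zeta=\infty$. Otherwise set
$$F(n,k,\zeta)=\frac{z^2}{n+2z\sqrt{n-k}+z^2},\qquad z=\big(\zeta-(n-k)^{1/4}\big)_+ .\tag{2}$$
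To include noise, define
$$\Psi(n,k,\zeta,\nu)=\max_{0\le\phi\le1}\min\big\{F(n,k+\phi n,\zeta),\ \nu/\phi\big\},\tag{3}$$
where $\nu/0=\infty$ for every $\nu\geq 0$. The maximum is attained by upper semicontinuity. Note that $\nu\le\Psi\le1$, and that $\Psi=F$ when $\nu=0$.

**Theorem 5.1.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following holds whenever $n\ge C_\epsilon$ and $d\ge C_\epsilon N$, for all $k$, $\nu$, $\mu$ and $\sigma>0$.*

*(a) For every $(k,\nu)$-instance, with probability at least $1-\epsilon$, every solution $\theta$ satisfies*
$$\min\big\{1,\sqrt{R(\beta)}\big\}\le\sqrt{(1+\epsilon)\,\Psi\big((1-\epsilon)n,k,\zeta,\nu\big)}+\frac{5\Delta(\theta)}{\epsilon}.$$

*(b) For some $(k,\nu)$-instance, with probability at least $1-\epsilon$, every flattest solution satisfies*
$$R(\beta)\ge(1-\epsilon)\,\Psi\big((1+\epsilon)n,k,\zeta,\nu\big).$$

Thus $\Psi$ is the worst-case risk of the flattest solutions, capped at the risk of the zero predictor. For these solutions all errors are multiplicative, so the theorem also identifies risks that tend to zero. Without noise, the formula contains the following regimes.

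| Effective sample size | Worst-case relative risk |
|---|---|
| $n\le k$, or $n\ll\zeta^2$ | $\sim1$ |
| $n>k$ and $\zeta^2\ll n\ll\zeta^4$ | $\sim2\zeta^2\log(d/N)/N$ |
| $n\ge k+\zeta^4$ | $0$ |

The factor $k$ in Eq. (1) can therefore be removed, while the factor $\zeta^2$ cannot. For $\mu=\Theta(\sigma)$, the flattest predictor equals $\beta^\star$ at the same threshold as the $\ell_1$ minimizer, including the constant. For $\mu=0$, it fails even on a 1-sparse signal.

Up to constants, the noiseless guarantees also hold in every dimension, at every confidence level, and beyond Gaussian data.

**Theorem 5.2.** *Let the entries $x_{i,j}$ be i.i.d. with mean $\mu\ne0$, variance $\sigma^2$ and $\|x_{i,j}-\mu\|_{\psi_2}\le K\sigma$. Let $\varsigma=0$, $\delta\in(0,1)$ and $L=\log(2d/\delta)$. There is $C=C(K)$ such that if $N\ge C(k+\zeta)L$, then with probability at least $1-\delta$, for all nonzero $k$-sparse $\beta^\star$ and all solutions $\theta$,*
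$$R(\beta)\le\frac{CL}{N}\Big(\zeta^2+(k+\zeta^2)\,\Delta(\theta)^2\Big).$$
*If also $N\ge C\zeta^4L$, then on the same event every flattest solution has $\beta=\beta^\star$.*

Lemma 2.1 converts these results into statements about the step size.

**Corollary 5.3.** *Every Lyapunov stable solution of GD with step size $\eta$ obeys the risk bounds of Theorems 5.1(a) and 5.2 with $\eta_{\max}/\eta-1$ in place of $\Delta(\theta)$. In the setting of Theorem 5.2, every $\eta\ge\eta_{\max}/2$ gives $R(\beta)=O((k+\zeta^2)L/N)$.*

**Remark 5.4 (convergence).** We do not prove that GD converges to a stable solution. Nacson et al. assume this (their Assumptions 5.3 and 5.4). Under those assumptions, Corollary 5.3 applies to the limit of GD.

## 6. The Effect of Label Noise

In Eq. (3), noise that makes up a fraction $\phi$ of the test loss costs as much as $\phi n$ extra nonzero coefficients. For very sparse signals this gives a simple criterion.

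**Corollary 6.1.** *Fix $\nu\in(0,1)$. Let $n\to\infty$ with $k=o(n)$ and $\zeta/\sqrt n\to x<\infty$. If $x^2\le\nu/(1-\nu)$, then $\Psi\to\nu$. Otherwise $\Psi$ tends to the unique $R\in(\nu,1)$ with*
$$\sqrt R/x+\sqrt{R-\nu}=\sqrt{1-\nu}.$$

The value $\nu$ is the noise floor. Writing $\mathrm{SNR}=(1-\nu)/\nu$, the sharp threshold for worst-case benign overfitting in this regime is therefore
$$N=2\,\zeta^2\,\mathrm{SNR}\,\log(d/N).$$

## 7. Proof Outline

Suppose we place a vector $b$ on the support of $\beta^\star$ and leave a residual of size $r$. The residual can be fitted by spreading $\ell_1$ mass about $r\sqrt n$ over many features. This changes $M$ by almost exactly a rank-one matrix, in the direction of the feature mean. Conversely, an error of size $r$ requires off-support mass at least about $r\sqrt n$.

Minimizing sharpness thus reduces to a semidefinite program that involves only the support features and the noise. Its dual solution is independent of all other features, so it assigns them nearly equal weights and certifies the risk from both sides. The optimality conditions of the program then give Eqs. (2) and (3). The worst signals consist of many coefficients of equal size and at most one large coefficient.

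## 8. Conclusion

We determined the worst-case risk of the flattest interpolators of a two-layer diagonal network as a function of sample size, sparsity, feature mean and noise. The exact formula is asymptotic and is proved for Gaussian data. Below the largest step size we have only upper bounds. Finding the exact risk of the particular solution that GD selects there remains open.

## A. Proof of Lemma 4.1

At a solution the Hessian is $\Phi\Phi^\top/N$, where $\Phi$ has columns $\nabla_\theta f_\theta(x_i)$. Its nonzero eigenvalues are those of
$$\Phi^\top\Phi/N=4\sum_j(u_{+,j}^2+u_{-,j}^2)\,a_ja_j^\top\succeq4M(\beta).$$
Equality holds if $u_{+,j}u_{-,j}=0$ for all $j$, and every $\beta$ has such a representation. Both claims follow. □

## B. Proof of Theorem 5.1

### B.1. Conventions and properties of the data

It suffices to fix $\epsilon$ and prove that each claim holds with probability tending to one (whp) along any sequence of parameters with $n\to\infty$ and $d/N\to\infty$. We may pass to subsequences. All $o(1)$ terms are bounded by deterministic sequences tending to zero, and constants may depend on $\epsilon$ and on the sequence. Put $t=\sqrt{2\log(d/N)}$. Then
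$$N=t^2n,\qquad t\to\infty,\qquad\frac{\log d}{N}=\frac1{2n}+\frac{\log N}{N}=O\Big(\frac{\log n}{n}\Big).$$

After rescaling and changing signs, assume $\sigma=1$ and $\mu\ge0$. Put $m=\mu^{-2}=\zeta-1$.

We treat the noise as a coordinate with index $0$. Thus $\beta^\star_0=\varsigma$, while every predictor has $\beta_0=0$. Let $\mathbf 1=(0,1,\dots,1)$, $e=N^{-1/2}(1,\dots,1)\in\mathbb R^N$ and $\Pi=I-ee^\top$. The normalized data matrix, with the noise column included, is
$$A=\mu\,e\mathbf 1^\top+G,$$
where $G$ has i.i.d. $\mathcal N(0,1/N)$ entries and columns $g_0,\dots,g_d$. Write $\|h\|_\Sigma^2=\|h\|^2+\mu^2\langle\mathbf 1,h\rangle^2$. A predictor interpolates exactly when $h=\beta-\beta^\star\in\ker A$, and
$$R(\beta)=\rho^2/\|\beta^\star\|_\Sigma^2,\qquad\rho:=\|h\|_\Sigma .$$
Let $S\subseteq[d]$ be the support of the signal, $S_0=S\cup\{0\}$ and $S^c=[d]\setminus S$.

We use three standard facts. Below, $Z$ is a $p\times p'$ standard Gaussian matrix.

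- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $\exp(-x^2/2)$.
- For $p\geq p'$, the singular values of $Z$ lie within $\sqrt{p'}+x$ of $\sqrt p$ with probability at least $1-2\exp(-x^2/2)$.
- (Gordon, 1985; in this form, Thrampoulidis et al., 2015.) For compact $\mathcal U,\mathcal V$, continuous $f$, independent standard Gaussian vectors $\xi,\xi'$, and any $c$,
$$\mathbb P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\,v^\top Zu+f(u,v)<c\Big)\le2\,\mathbb P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\,\|u\|\langle\xi,v\rangle+\|v\|\langle\xi',u\rangle+f(u,v)\le c\Big).$$

Part (ii) of the next lemma uses the usual Gaussian width calculation (Chandrasekaran et al., 2012). Part (iii) is a matrix version of the $\ell_1$ quotient property (Wojtaszczyk, 2010).

**Lemma B.1.** *Let $|S|\le2n$. There is a deterministic $\kappa=(1+o(1))\sqrt n$, with $\kappa\ge\sqrt n$, such that the following hold whp.*

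*(i) $\|G_{S_0}^\top G_{S_0}-I\|=o(1)$. Also $|e^\top g_j|\le n^{-2/5}$ and $|g_i^\top g_j|\le n^{-2/5}$ for all $i\ne j$.*

*(ii) Every $h\in\ker A$ has $\|h_{S^c}\|_1\ge(1-o(1))\sqrt n\,\|h\|_\Sigma$.*

*(iii) For every $h$ supported on $S_0$ with $|\langle\mathbf 1,h\rangle|\le\sqrt n\|h\|$, there is $\gamma$ with $\gamma_0=0$, $A\gamma=Ah$ and*
$$M(\gamma)\preceq\|h\|\,E,\qquad E:=\mu^2\kappa\,ee^\top+n^{-1/3}I .$$

*Proof.* (i) The first claim follows from $|S_0|=o(N)$. By Gaussian tail bounds and a union bound, the inner products are $O(\sqrt{\log d/N})$.

(ii) Fix $\alpha\in(0,1)$. Apply Gordon's inequality with $Z=\sqrt NG$, with $\mathcal V$ the unit sphere, and with
$$\mathcal U=\{h:\|h\|_\Sigma=1,\ \|h_{S^c}\|_1\le(1-\alpha)\sqrt n\},\qquad f(h,v)=\sqrt N\mu\langle\mathbf 1,h\rangle\langle e,v\rangle .$$
The first min–max is $\sqrt N\min_{\mathcal U}\|Ah\|$. The second is
$$\min_{h\in\mathcal U}\ \big\|\,\|h\|\xi+\sqrt N\mu\langle\mathbf 1,h\rangle e\,\big\|+\langle\xi',h\rangle .$$
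The norm is $(1+o(1))\sqrt N$ uniformly in $h$, because the Gram matrix of $\xi/\sqrt N$ and $e$ tends to the identity. Moreover,
$$|\langle\xi',h\rangle|\le t\|h_{S^c}\|_1+\Big(\|\xi'_{S_0}\|^2+\sum_{j\in S^c}(|\xi'_j|-t)_+^2\Big)^{1/2}.$$
The first term is at most $(1-\alpha)\sqrt N$. Since $\mathbb E(|\xi_j'|-t)_+^2\le2\exp(-t^2/2)/t^3$, the bracket has mean at most $2n+1+2N/t^3=o(N)$. Hence $\mathcal U$ misses $\ker A$ whp. Now let $\alpha\to0$ slowly.

(iii) Let $Q$ be the convex hull of the vectors that equal $1/N$ on $N$ coordinates of $[d]$ and vanish elsewhere. Its elements have norm at most $N^{-1/2}$. Among $d$ standard Gaussians, the expected number exceeding $t-1$ is at least $cN\exp(t/2)$, so whp at least $N$ do. Gordon's inequality therefore gives, whp,
$$\min_{\|u\|=1}\max_{\gamma\in Q}\sqrt N\,u^\top G\gamma\ge t-3 .$$
Thus the convex set $GQ$ contains the centered ball of radius $(1-3/t)/\sqrt n$.

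There are at most $\exp(N(1+t^2/2))$ sets $J\subseteq[d]$ of size $N$. By a union bound, whp all of them have $\|G_J\|\le2+2t\le3t$. Hence $\sum_j\gamma_jg_jg_j^\top\preceq(9/n)I$ on $Q$. With $\alpha=n^{-1/10}$, every $\gamma\in Q$ then satisfies
$$M(\gamma)\preceq(1+\alpha)\mu^2ee^\top+(1+1/\alpha)(9/n)I .\tag{4}$$

Let $h\ne0$ be as in the statement. By (i), for a suitable $\Gamma=(1+o(1))\sqrt n\|h\|$ with $\Gamma\ge\sqrt n\|h\|$, there are $\gamma^\pm\in Q$ with $G\gamma^\pm=\pm Gh/\Gamma$. Put
$$\gamma=\tfrac12\big(\Gamma+\langle\mathbf 1,h\rangle\big)\gamma^+-\tfrac12\big(\Gamma-\langle\mathbf 1,h\rangle\big)\gamma^- .$$
Then $G\gamma=Gh$ and $\langle\mathbf 1,\gamma\rangle=\langle\mathbf 1,h\rangle$, so $A\gamma=Ah$. Entrywise, $|\gamma|$ is at most $\Gamma$ times an element of $Q$. Eq. (4) gives the claim, since $n^{-2/5}=o(n^{-1/3})$. □

We work on this event from now on. When $m=O(\sqrt n)$ we have $\mu\gg n^{-2/5}$, so uniformly in $j\in[d]$,
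$$p_j:=e^\top a_j/\mu=1+o(1).$$

### B.2. Reduction to a program on the support

**Lemma B.2.** *Suppose $m=O(\sqrt n)$ and $|S|\le n$. Fix $s>0$ with $s\ne1$, and put $n'=s^2n$. Whp there exist $b$ supported on $S$, $\psi$ supported on $S_0$, a matrix $W\succeq0$, and numbers $\lambda,q>0$ and $B\ge0$ with the following properties. Write*
$$r=\|\beta^\star-b\|,\qquad w_j=a_j^\top Wa_j,\qquad H=M(b)+\mu^2B\,ee^\top .$$

*(P1) $H\preceq\lambda I$, $HW=\lambda W$, $e^\top We=m$ and $\operatorname{tr}W=O(n^{3/4})$. Also $\|b\|_\infty\le(1+o(1))\lambda$ and $B\le\min\{m\lambda,\kappa r\}$.*

*(P2) $\beta^\star-b=r\psi$, $\|\psi\|\le1$ and $q\le(1+o(1))\sqrt{n'}$. For $i\in S$, $q|\psi_i|\le w_i$ and $q\psi_ib_i=w_i|b_i|$.*

*(P3) If $s<1$, every solution has $\rho\le(1+o(1))\big(r+\Delta\|\beta^\star\|/(1-s)\big)$. If moreover $r>0$, then $q=(1+o(1))\sqrt{n'}$ and $B\ge\sqrt{n'}\,r$.*

*(P4) If $s>1$, every flattest solution has $\rho\ge(1-o(1))r$.*

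*Proof.* **The program.** With $b$ ranging over vectors supported on $S$, let
$$\ell=\min_b\big\|M(b)+\|\beta^\star-b\|\,E\big\|>0 .$$
Since $|S|\le n$, Lemma B.1(iii) applies to $\beta^\star-b$. It gives an interpolator $b+\gamma$ with $M(b+\gamma)\preceq M(b)+\|\beta^\star-b\|E$. Hence $\Omega^\star\le\ell$.

Consider the convex program
$$\text{maximize }\ \vartheta-s\|\beta^\star-b\|\quad\text{subject to}\quad\vartheta\ge0,\quad M(b)+\vartheta E\preceq\ell I .\tag{5}$$
Its feasible set is compact. Let $(b,\vartheta)$ be a maximizer. We have $\vartheta\le r$. Otherwise some $c<1$ would satisfy $c\vartheta\ge\|\beta^\star-cb\|$, so that $M(cb)+\|\beta^\star-cb\|E\preceq c\ell I$, contrary to the definition of $\ell$.

The program is strictly feasible at $b=0$ and small $\vartheta>0$. So there is a Lagrange multiplier $W'\succeq0$ with $(M(b)+\vartheta E)W'=\ell W'$. Optimality in $\vartheta$ gives $\langle W',E\rangle\ge1$, with equality if $\vartheta>0$. Put $w_j'=a_j^\top W'a_j$. Optimality in $b$ gives a subgradient $\psi$ of the Euclidean norm on $\mathbb R^{S_0}$ at $\beta^\star-b$ such that
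$$s|\psi_i|\le w_i',\qquad s\psi_ib_i=w_i'|b_i|\qquad(i\in S).$$

**Normalization.** Put $B=\kappa\vartheta$ and $\lambda=\ell-n^{-1/3}\vartheta$. Then $H\preceq\lambda I$ and $HW'=\lambda W'$. Here $\lambda>0$, since $H=0$ would force $\vartheta=0$ and $\lambda=\ell$.

From $e^\top He\le\lambda$ we get $B\le m\lambda$ and $\|b\|_1\le(1+o(1))m\lambda$. For $i\in S$ we have $\|a_i\|\ge\|\Pi g_i\|=1+o(1)$, so $\|b\|_\infty\le(1+o(1))\lambda$. Thus $\|b\|\le(1+o(1))\sqrt m\,\lambda$.

Let $\omega=\mu^2e^\top W'e$. Since $\lambda\operatorname{tr}W'=\langle W',H\rangle=s\langle\psi,b\rangle+B\omega$,
$$\operatorname{tr}W'=O(n^{1/4})+O(\sqrt n)\,\omega,\qquad\text{and so}\qquad\langle W',E\rangle=(1+o(1))\sqrt n\,\omega+o(1).$$
Therefore $\sqrt n\,\omega\ge1-o(1)$, and $\sqrt n\,\omega=1+o(1)$ if $\vartheta>0$. Setting $W=W'/\omega$ and $q=s/\omega$ proves (P1) and (P2). It also gives
$$\|\beta^\star\|^2=\|b\|^2+\frac{2r}{q}\sum_{i\in S}w_i|b_i|+r^2,\tag{6}$$
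so in particular $r\le\|\beta^\star\|$.

Suppose $s<1$. The minimizer $\hat b$ defining $\ell$ gives the feasible pair $(\hat b,\|\beta^\star-\hat b\|)$, so the value of (5) is nonnegative and $\vartheta\ge sr$. This proves the second claim of (P3).

**Weights outside the support.** All these objects depend only on $G_{S_0}$. Condition on $G_{S_0}$. By Gaussian concentration and a union bound, with probability at least $1-1/d$, every $j\in S^c$ has
$$\|W^{1/2}g_j\|\le\sqrt{\operatorname{tr}W/N}\,\big(1+2\sqrt{\log d}\big)=o(1).$$
As $\|\mu W^{1/2}e\|=1$, this gives $w_j=1+o(1)$, and hence $w'_j\ge(1-o(1))/\sqrt n$.

**The certificate.** For any solution, $\beta_0=0$ and Lemma B.1(ii) give
$$\Omega(\beta)\operatorname{tr}W'\ge\sum_{j=1}^dw_j'|\beta_j|\ge s\langle\psi,\beta\rangle+(1-o(1))\rho\ge s\langle\psi,\beta^\star\rangle+(1-s-o(1))\rho .$$
On the other hand, $\Omega(\beta)\le(1+\Delta)\ell$ and
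$$\ell\operatorname{tr}W'=s\langle\psi,b\rangle+\vartheta\le s\langle\psi,\beta^\star\rangle+(1-s)r .\tag{7}$$
Together these yield
$$(1-s-o(1))\rho\le(1-s)r+\Delta\,\ell\operatorname{tr}W' .$$
If $s<1$, Eq. (7) gives $\ell\operatorname{tr}W'\le\|\beta^\star\|$, which proves (P3). If $s>1$ and $\Delta=0$, dividing by the negative coefficient of $\rho$ proves (P4). □

We record three consequences. Put $T=\|\Pi W^{1/2}\|_F$ and $\tau_i=\|W^{1/2}\Pi g_i\|$. Since $a_i=\mu p_ie+\Pi g_i$ and $\|G_S\|=1+o(1)$,
$$|\sqrt{w_i}-p_i|\le\tau_i,\qquad\sum_{i\in S}\tau_i^2\le(1+o(1))T^2=O(n^{3/4}).\tag{8}$$
Next, $HW^{1/2}=\lambda W^{1/2}$ gives $\lambda\Pi W^{1/2}=\sum_i\Pi g_i\,|b_i|\,a_i^\top W^{1/2}$. Taking Frobenius norms,
$$\lambda T\le(1+o(1))\Big(\sum_{i\in S}b_i^2w_i\Big)^{1/2}.\tag{9}$$
Finally, $e^\top HWe=m\lambda$ and the Cauchy–Schwarz inequality give
$$m\lambda=\sum_{i\in S}|b_i|\,p_i\,(\mu\,a_i^\top We)+B\le\sum_{i\in S}|b_i|\,p_i\sqrt{w_i}+B .\tag{10}$$

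### B.3. Upper bound

Put $n_-=(1-\epsilon)n$ and $\Psi_-=\Psi(n_-,k,\zeta,\nu)$. If $k\ge n_-$ or $m/\sqrt n\to\infty$, then $\Psi_-\to1$ and the claim is trivial. Otherwise apply Lemma B.2 with $n'=(1-\epsilon/2)n$, so that $1-s\ge\epsilon/4$. By (P3), it suffices to show that
$$\bar R:=r^2/\|\beta^\star\|_\Sigma^2\le(1+\epsilon/2)\Psi_- .$$

Assume $r>0$, so that $\|\psi\|=1$. Put $\phi=\psi_0^2=\varsigma^2/r^2$. Then $\bar R\le\min\{1,\nu/\phi\}$. If $\phi>1-\epsilon/3$, then $\bar R\le(1+\epsilon/2)\nu$ and we are done. For the remaining $\phi$ we prove
$$\bar R\le F(n_-,k+\phi n_-,\zeta),\tag{11}$$
which implies $\bar R\le\Psi_-$. We may assume $(1-\phi)n_->k$, since otherwise the right side is $1$. Put
$$T_-=\big((1-\phi)n_--k\big)^{1/4},\qquad z=(\zeta-T_-)_+ .$$

**Step 1: $T$ is large.** By (P2), (P3) and Eq. (8),
$$(1-o(1))(1-\phi)n'\le\sum_{i\in S}w_i^2\le\sum_{i\in S}(p_i+\tau_i)^4\le(1+o(1))\big(k+4\sqrt k\,T+6T^2+4T^3+T^4\big).$$
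Either $T^4\ge2n$, or the three middle terms are $o(n)$. Since $(1-\phi)(n'-n_-)\ge\epsilon^2n/6$, in both cases we eventually have
$$T^4\ge T_-^4+\epsilon^2n/7 .$$
Thus $T\to\infty$, and $T\ge(1+c)T_-$ for some $c=c(\epsilon)>0$.

Now $\sqrt{w_i}\le(1+o(1))T$ and $|b_i|\le(1+o(1))\lambda$. Inserting each of these in Eq. (9) gives, respectively,
$$\|b\|\ge(1-o(1))\lambda,\qquad\sum_{i\in S}w_i|b_i|\ge(1-o(1))\lambda T^2 .\tag{12}$$

**Step 2: $B\le(1+o(1))\lambda z$.** If $m>n^{1/3}$, then $z=(1+o(1))m$, and the claim follows from $B\le m\lambda$.

Suppose $m\le n^{1/3}$. Then $\mu^2\gg n^{-2/5}$, so by Lemma B.1(i) the vectors $e$ and $a_i$, $i\in S$, have positive pairwise inner products. Write $H=UU^\top$, where the columns of $U$ are the nonzero vectors among $\sqrt{|b_i|}\,a_i$ and $\mu\sqrt B\,e$. The matrix $U^\top U$ is entrywise positive. By the Perron–Frobenius theorem, the top eigenvalue $\lambda$ of $H$ is simple, and its eigenvector is a positive combination of these columns.

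Hence $W=vv^\top$ with $\mu e^\top v=1$ and $a_i^\top v>0$ for $i\in S$, so Eq. (10) is an equality. Since the $\ell_1$ norm dominates the $\ell_2$ norm, Eq. (9) gives
$$B\le m\lambda-(1-o(1))\lambda T\le\lambda z .$$

**Step 3: conclusion.** By (P3), $B\ge\sqrt{n'}r>0$. So $z>0$ and $\lambda/r\ge(1-o(1))\sqrt{n'}/z$. Eqs. (6) and (12) now give, eventually,
$$\frac1{\bar R}\ge\frac{\|\beta^\star\|^2}{r^2}\ge(1-o(1))\Big(\frac{n'}{z^2}+\frac{2T^2}{z}\Big)+1\ge\frac{n_-}{z^2}+\frac{2T_-^2}{z}+1 .$$
This is Eq. (11), and part (a) follows. □

### B.4. Lower bound

Put $n_+=(1+\epsilon)n$, $n'=(1+\epsilon/4)n$ and $\Psi_+=\Psi(n_+,k,\zeta,\nu)$. We may assume $\Psi_+>0$. Let $\phi$ attain the maximum defining $\Psi_+$, so that
$$\Psi_+\le F(n_+,k+\phi n_+,\zeta),\qquad\phi\Psi_+\le\nu .$$
If $\phi>1-\epsilon$, any instance with $\varsigma^2=\nu\,\mathbb Ey^2$ has $R\ge\nu\ge(1-\epsilon)\Psi_+$. So assume $\phi\le1-\epsilon$. Below, $\beta$ is any flattest predictor, and *balanced* means that half of the signs are positive.

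**Case 1: $m/\sqrt n\to\infty$, including $\mu=0$.** Take the noiseless 1-sparse signal with $\beta_1^\star=1$. Lemma B.1(iii) gives $|\beta_1|\,\|a_1\|^2\le\Omega^\star\le\|E\|=o(1)$. Hence $R\ge(1-o(1))/(1+\mu^2)\to1$.

In the remaining cases $m=O(\sqrt n)$.

**Case 2: $k\ge n'$.** Let $j$ be the largest even integer not exceeding $n'$. Take a noiseless signal with $j$ balanced entries $\pm1$. Testing $M(\beta)$ against $e$ and using Lemma B.1(ii)–(iii),
$$j-\sqrt j\,\rho+(1-o(1))\sqrt n\,\rho\le\|\beta\|_1\le(1+o(1))\,m\,\Omega^\star\le(1+o(1))\sqrt{jn}.$$
Since $j/n\to1+\epsilon/4$, this forces $\rho\ge(1-o(1))\sqrt j$. So $R\ge1-o(1)$.

Now assume $k<n'$. Let $j$ be the largest even integer not exceeding $\min\{k,n\}-1$, so that $j\ge kn/n'-3$. Put $D=(1-\phi)n_+-k$ and $c=\epsilon^2/6$. Since $nn_+/n'-n'\ge0.35\,\epsilon n$, eventually
$$(1-\phi)n'-j\le\frac n{n'}D-(1-\phi)\Big(\frac{nn_+}{n'}-n'\Big)+3\le D_+-2cn .\tag{13}$$

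Each of the two instances below has $|S|\le\min\{k,n\}$, $\varsigma^2=\phi$ and $\|\beta^\star\|^2=1/\Psi_+$, where the norm includes coordinate $0$. It is a $(k,\nu)$-instance because $\phi\Psi_+\le\nu$. Each also has $\|\beta^\star\|_\Sigma=(1+o(1))\|\beta^\star\|$. Apply Lemma B.2 with this $n'$. By (P4), it suffices to prove $r\ge1-o(1)$.

We use two observations. First, $r\le1$ implies $\psi_0^2\ge\phi$. Second, by Eq. (8), only $o(n)$ indices $i\in S$ have $\tau_i>n^{-1/16}$. Call the other indices *regular*. By (P2),
$$|\psi_i|=|\beta_i^\star|/r\ \text{ if }b_i=0,\qquad|\psi_i|\ge\frac{1-o(1)}{\sqrt{n'}}\ \text{ if }b_i\ne0\text{ and }i\text{ is regular}.\tag{14}$$

**Case 3: $D\le cn$.** By Eq. (13), $j\ge(1-\phi)n'+cn$. Take $j$ balanced entries $\pm a$, where $\phi+ja^2=1/\Psi_+$. Then $ja^2\ge1-\phi$. Suppose $r\le1-\alpha$ for a fixed $\alpha\in(0,1)$. Eq. (14) gives
$$1-\phi\ge\sum_{i\in S}\psi_i^2\ge(1-o(1))\min\Big\{\frac{1-\phi}{(1-\alpha)^2},\ \frac j{n'}\Big\}.$$
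Both entries of the minimum exceed $1-\phi$ by a positive constant, which is a contradiction. Hence $r\ge1-o(1)$.

**Case 4: $D>cn$.** Put $T_+=D^{1/4}$ and $z=\zeta-T_+$. As $\Psi_+>0$, we have $z>0$, and so $\mu\to0$. If $j>(1-\phi)n'$, decrease $j$ to the largest even integer not exceeding $(1-\phi)n'$. By Eq. (13),
$$0\le D_0:=(1-\phi)n'-j\le D-cn+2 .\tag{15}$$
Take balanced entries $\pm1/\sqrt{n'}$ on a set $J\not\ni1$ of size $j$. Choose $\beta_1^\star>0$ so that $\|\beta^\star\|^2=1/\Psi_+$. Then $\|\beta^\star\|_\Sigma^2\le(1+\mu^2)\|\beta^\star\|^2$, and
$$(\beta_1^\star)^2=\frac1{\Psi_+}-1+\frac{D_0}{n'}\ge\frac{n_+}{z^2}+\frac{2\sqrt D}{z}+\frac{D_0}{n'}\ge\bigg(\frac{\sqrt{n'}}{z}+\sqrt{\frac{D_0}{n'}}\bigg)^2 .$$

Suppose $r<1$. By Eq. (14), every regular $i\in J$ has $|\psi_i|\ge(1-o(1))/\sqrt{n'}$. Hence $\psi_1^2\le D_0/n'+o(1)$. Since $b_1=\beta_1^\star-r\psi_1$ and $z=O(\sqrt n)$, we get $b_1\ge(1-o(1))\sqrt{n'}/z$. By (P1),
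$$\lambda z\ge(1-o(1))\sqrt{n'} .\tag{16}$$

We now bound each term of Eq. (10).

- As $b_1\ne0$, we have $w_1=q|\psi_1|\le\sqrt{D_0}+o(\sqrt n)$. By Eq. (15) and $D\le2n$, the ratio $\sqrt{w_1}/T_+$ is at most a constant below $1$. So eventually $|b_1|p_1\sqrt{w_1}\le\lambda(T_+-1)$.
- For $i\in J$, the relation $\psi_ib_i\ge0$ gives $|b_i|=1/\sqrt{n'}-r|\psi_i|$. As $j\le n$, this yields $\|b_J\|\le1$ and $\|b_J\|_1\le(1-r+o(1))\sqrt n$. By Eq. (8) and Cauchy–Schwarz,
$$\sum_{i\in J}|b_i|p_i\sqrt{w_i}\le(1+o(1))\|b_J\|_1+O(n^{3/8})\le(1-r+o(1))\sqrt n .$$
- Finally, $B\le\kappa r\le(r+o(1))\sqrt n$.

Eq. (10) therefore gives $\lambda z=\lambda(m+1-T_+)\le(1+o(1))\sqrt n$. This contradicts Eq. (16). Hence $r\ge1$, which completes part (b). □

## C. Proof of Theorem 5.2

We keep the notation of Appendix B.1, without coordinate $0$. The entries of $\sqrt NG$ are now centered and sub-Gaussian, with variance one.

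Put $\chi=C_0\sqrt{L/N}$ and $k_0=\lceil\chi^{-2}\rceil$. Choose $C_0$ large in terms of $K$, and then $C$ large in terms of $C_0$. The singular values of a fixed set of $k_0$ columns of $G$ lie within $O(K^2)(\sqrt{k_0}+x)/\sqrt N$ of $1$ with probability at least $1-2\exp(-x^2)$ (Vershynin, 2018, Theorem 4.6.1). Combine this with Hoeffding's and Bernstein's inequalities and union bounds. With probability at least $1-\delta$,
$$|e^\top g_j|\le\chi,\qquad|g_i^\top g_j-I_{ij}|\le\chi,\qquad\tfrac12\|h\|\le\|Gh\|\le2\|h\|$$
for all $i,j$ and all $k_0$-sparse $h$. The sample size assumption gives $k\le k_0$ and $\chi\le\mu/2$.

Split an arbitrary $h$ into blocks of size $k_0$ in decreasing order of magnitude, as in Candès et al. (2006). The norms of all blocks after the first sum to at most $\chi\|h\|_1$. Hence $\|Gh\|\ge\frac12\|h\|-\frac52\chi\|h\|_1$.

If $Ah=0$, then $Gh=-\mu\langle\mathbf 1,h\rangle e$. So $\|Gh\|=\mu|\langle\mathbf 1,h\rangle|=|e^\top Gh|\le\chi\|h\|_1$, and therefore $\|h\|_\Sigma\le8\chi\|h\|_1$.

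Consequently, for any interpolator and any weights with $w_j\ge1/4$ and $\|w_S\|\le1/(128\chi)$,
$$\sum_jw_j\big(|\beta_j|-|\beta_j^\star|\big)\ge\tfrac14\|h\|_1-2\|w_S\|\,\|h\|\ge\frac{\rho}{64\chi}.\tag{17}$$

**Risk bound.** Take $w_j=p_j^2\in[1/4,9/4]$. These weights are admissible because $N\ge CkL$. Splitting $A$ into $ee^\top A$ and $\Pi G$ gives
$$\Omega(\beta^\star)\le\mu^2\sum_jw_j|\beta_j^\star|+4\|\beta^\star\|_\infty .$$
Also $\mu^2\sum_jw_j|\beta_j|=e^\top M(\beta)e\le(1+\Delta)\Omega(\beta^\star)$. By Eq. (17),
$$\rho\le64\chi\Big(4m(1+\Delta)+\tfrac94\Delta\sqrt k\Big)\|\beta^\star\| .$$
Squaring proves the first claim.

**Exact recovery.** If $N\ge C\zeta^4L$, then $A^\top A=I+\mu^2P$ with $|P_{ij}-1|\le2\chi\sqrt m+\chi m\le1/2$. As in Appendix B.3, the Perron–Frobenius theorem gives a top eigenvector $v=mA\pi$ of $M(\beta^\star)$, where $\pi$ is a probability vector supported on $S$.

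Take $w_j=(a_j^\top v)^2=(m\pi_j+(P\pi)_j)^2$. Then $w_j\ge1/4$ and $\|w_S\|\le2m^2+\frac92\sqrt k\le1/(128\chi)$. A flattest predictor satisfies
$$\sum_jw_j|\beta_j|\le\|v\|^2\Omega(\beta)\le\|v\|^2\Omega(\beta^\star)=\sum_jw_j|\beta_j^\star| .$$
Eq. (17) gives $\rho=0$. □

## D. Proof of Corollary 6.1

The values $\phi\ge1-k/n$ contribute $\nu+o(1)$ to the maximum in Eq. (3). Uniformly over the other values,
$$F(n,k+\phi n,\zeta)=f(\phi)+o(1),\qquad f(\phi)=\frac{x^2}{1+2x\sqrt{1-\phi}+x^2}.$$
The function $f$ is nondecreasing, while $\nu/\phi$ is decreasing. If $f(1)\le\nu$, which means $x^2\le\nu/(1-\nu)$, the limit is $\nu$. Otherwise it is the crossing value $R=f(\phi)=\nu/\phi$, which satisfies
$$\frac1R=\frac1{x^2}+\frac2x\sqrt{1-\frac\nu R}+1 .$$
Multiplying by $R$ and subtracting $\nu$ gives $1-\nu=(\sqrt R/x+\sqrt{R-\nu})^2$. The right side is strictly increasing in $R$, so the solution is unique. □
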